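# Second order minimax deconvolution of supersmooth densities

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Deconvolution; kernel estimators; Pinsker's bound; second order minimax risk; supersmooth densities.

**Abstract:** A supersmooth density of order $r$ is estimated in $\mathbb L_2$ from $n$ noisy observations. The noise is known and ordinary smooth, with finite variance and a characteristic function without zeros. We ask how much an arbitrary estimator can gain, in maximal risk, over the best kernel estimator. The gain is $n^{-4/3}$ up to powers of $\log n$. For $r<1$ we find its exact asymptotics, constant included. For $r=1$, and for every $r$ in the absence of noise, we find its exact order.

## 1. INTRODUCTION

Suppose that we observe $Y_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where all the $X_i$ and $\varepsilon_i$ are independent. Write $\Phi^f(u)=\int e^{-iux}f(x)dx$. The common density $f$ of the $X_i$ lies in

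$$\mathcal A_{\alpha,r}(L)=\{f\text{ density}:Q(f)\le L\},\qquad Q(f)=\frac1{2\pi}\int|\Phi^f(u)|^2e(u)^2du,\qquad e(u)=\exp(\alpha|u|^r),\tag{1}$$

with $\alpha,r,L>0$. The $\varepsilon_i$ have a known characteristic function $\Phi^\varepsilon$ such that, for some $s\ge0$ and $c_1,c_2>0$,

$$c_1(1+u^2)^s\le w(u):=|\Phi^\varepsilon(u)|^{-2}\le c_2(1+u^2)^s\quad\text{for all }u.\tag{2}$$

Direct observation is included, with $s=0$. For the lower bounds we also assume $E\varepsilon_1^2<\infty$.

**Definition 1.** The minimax risk is $R_n=\inf_{\hat f}\sup_{f\in\mathcal A_{\alpha,r}(L)}E_f\|\hat f-f\|^2$, where $\|\cdot\|$ is the $\mathbb L_2$ norm. We write $R_n^{\rm ker}$ when the infimum is restricted to kernel estimators $n^{-1}\sum_iK(\cdot-Y_i)$, with $K\in\mathbb L_2$ depending freely on $n$.

Butucea (2004) studied this model. She obtained the rate $(\log n)^{(2s+1)/r}/n$ with a kernel estimator whose bias is negligible, and her constant does not involve $L$. At that precision one cannot tell whether anything is lost by using kernels at all. We therefore ask for the size of $R_n^{\rm ker}-R_n$.

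**Definition 2.** Put $a=\kappa e$ and $\lambda=(1-a)_+$, where $\kappa\in(0,1)$ is the unique solution of $(2\pi n)^{-1}\int wa\lambda=\kappa^2L$. Define $T>0$ by $a(T)=1$, put $T_1=3^{-1/r}T$, and let

$$P_n=\frac1{2\pi n}\int w\lambda,\qquad G(v)=\frac1{2\pi}\int_{T-|v|}^Tw(u)du\quad(|v|\le T),\qquad J=\frac1{2\pi}\int_{-T_1}^{T_1}\sqrt{wG}.$$

Thus $P_n$ is the bound of Pinsker (1980). We have $a(u)=\kappa^{1-(|u|/T)^r}$. Both $\int_{-T}^Ta$ and the length of $\{1/4\le a\le1/2\}$ are of order $T^{1-r}$. Hence

$$\kappa^2\asymp\frac{T^{2s+1-r}}n,\qquad T\sim\Big(\frac{\log n}{2\alpha}\Big)^{1/r},\qquad P_n\asymp\frac{T^{2s+1}}n,\qquad J\asymp T^{2s+3/2}.\tag{3}$$

Under (2) and $E\varepsilon_1^2<\infty$, we prove that $R_n^{\rm ker}=P_n-O(n^{-3/2}(\log n)^C)$, whereas

$$R_n=P_n-(3+o(1))\frac{(\kappa J)^{2/3}}n\qquad\text{if }0<r<1,\tag{4}$$

$$c\,T^{-\min(r-1,2s)/3}\,n^{-1/3}\le1-\frac{R_n}{P_n}\le C\,n^{-1/3}\qquad\text{if }r\ge1\text{ and }n\text{ is large}.\tag{5}$$

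So $P_n$ gives the minimax risk to every order in $1/\log n$, and kernel estimators cease to be optimal at relative order $n^{-1/3}$, up to logarithms. The bounds in (5) match when $r=1$ or $s=0$. We do not obtain the constant for $r\ge1$, nor the exact logarithmic factor when both $r>1$ and $s>0$.

Here is an informal explanation of (4). If $f$ is spread over a length $N$, its low frequencies use up part of the radius $L$, which saves $\kappa^2/N$. Next consider the frequencies up to $T_1$. If $f$ oscillates little there, extra shrinkage helps. If it oscillates much, the sampling errors below and above the cut-off $T$ become correlated. The latter are almost observable, since there is almost no signal above $T$, so they can serve as control variates. Together these two devices save $2J\sqrt N\,n^{-3/2}$. Minimizing the total saving over $N$ gives (4).

Rates and adaptation in this model were also studied by Pensky & Vidakovic (1999) and by Comte, Rozenholc & Taupin (2006). Butucea & Tsybakov (2008) found first order constants for supersmooth noise. For direct observations, first order $\mathbb L_2$ constants are given by Hasminskii & Ibragimov (1990) for band-limited densities, by Schipper (1996) for analytic densities, and adaptively by Efromovich (2008). The use of widely spread hypotheses comes from this literature.

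Golubev & Levit (1996) obtained second order results for distribution functions. In the Gaussian sequence model, Belitser & Levit (1995) used the van Trees inequality to prove Pinsker's bound and to study its second order. We use the parameter-dependent form of that inequality due to Gill & Levit (1995). We know of no earlier evaluation of $R_n$ over (1) with a polynomially small relative error, even without noise.

Throughout, $M(D)$ is the Fourier multiplier with symbol $M$, and $\check M$ is its kernel. We fix an even smooth $\vartheta$ with $1_{[-1,1]}\le\vartheta\le1_{[-2,2]}$. Constants $C$ depend only on the model, unless a subscript says otherwise. The letter $\ell$ denotes any quantity bounded by a fixed power of $\log n$. A term is *negligible* if it is $O(n^{-4/3-c})$ for some $c>0$. Auxiliary parameters stay fixed as $n\to\infty$, and inequalities hold for large $n$, uniformly in $f$.

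Section 2 constructs the nonlinear estimator. Section 3 gives the lower bounds for $R_n$ and $R_n^{\rm ker}$.

## 2. ESTIMATION PROCEDURE

Fix a small $\delta>0$, and then $\eta>0$ sufficiently small in terms of $\delta$. Put

$$\gamma=\min\Big\{\frac{(1+\eta^2)^r-1}4,\frac1{100}\Big\},\quad t=n^{-1/6+\gamma},\quad\Delta=\kappa^2+\frac1n,\quad p=\frac{(J/\Delta)^{2/3}}n,\quad\Gamma_n=3\Delta p.$$

Then $p$ equals $n^{-1/3}$ up to logarithms, and

$$\min_{x>0}\big(\Delta x+2Jn^{-3/2}x^{-1/2}\big)=\Gamma_n=3(\Delta J^2)^{1/3}/n.\tag{6}$$

Let $\mathbb P$ be the empirical measure of the sample. Let $\mathbb P_0,\mathbb P_1,\mathbb P_2$ be those of disjoint blocks of sizes $n_0=\lceil n^{2/3-\gamma}\rceil$, $n_1=\lceil n^{5/6}\rceil$ and $n_2=n-n_0-n_1$.

Put $T'=(1-\delta)T_1$. Let $\tilde\lambda=1$ on $[-T',T']$ and $\tilde\lambda=\lambda$ elsewhere. Define $K$ by $\Phi^K=\tilde\lambda/\Phi^\varepsilon$, and put $\Sigma=1_{[-T',T']}|\Phi^\varepsilon|/\Phi^\varepsilon$.

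Take a smooth $\chi_\delta$ with values in $[0,1]$, positive exactly on $(0,3)$ and equal to 1 on $[\delta,2]$. Set

$$\chi(u)=\chi_\delta(|u|/T-1-\eta^2),\quad G_1=\frac1{2\pi}(w\tilde\lambda^2)*\chi,\quad B=(G_1+\delta T^{2s+1})^{-1/2},\quad Z=BG_1.$$

These symbols have the following property, which needs no smoothness of $w$.

**(S)** As functions of $u/T$, the symbols $\chi$, $T^{-2s-1}G_1$, $T^{-s-1/2}Z$ and $T^{s+1/2}B-\delta^{-1/2}$ are supported in $[-6,6]$. Each of their derivatives is bounded independently of $n$ and $\eta$.

We use the maximal function of Peetre (1975), $F^*(x)=\sup_y|F(y)|(1+\eta T|x-y|)^{-2}$. It is sublinear, and $F^*(x)\le(1+\eta T|x-y|)^2F^*(y)$. The pilot block gives the weight

$$h=(1+\delta)\big(\vartheta(D/T)\mathbb P_0\big)^*+t^{-1}\big(Z(D)\mathbb P_0\big)^*+\delta p,\qquad\rho=h^{-1/2},$$

which therefore satisfies

$$|\rho(x)/\rho(y)-1|\le\eta T|x-y|.\tag{7}$$

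Finally, put $\hat z=Z(D)\mathbb P_1$ and $\hat\beta=B(D)(\rho^2\hat z)$. The estimator is

$$\hat f_n=K*\mathbb P-W_1-W_2,\qquad W_1=\frac{1-\delta}{\sqrt n}\,\Sigma(D)(\rho\hat z),\qquad W_2=K*\big(\hat\beta\cdot\chi(D)\mathbb P_2\big).$$

Here $W_1$ is the shrinkage term and $W_2$ is the control variate.

**THEOREM 1.** *Assume (2) and let $r>0$. For large $n$,*

$$\sup_{f\in\mathcal A_{\alpha,r}(L)}E_f\|\hat f_n-f\|^2\le P_n-(1-C\sqrt\delta)\Gamma_n.$$

*Consequently, $P_n-R_n\ge(1-o(1))\Gamma_n$.*

PROOF. Let $q$ be the density of $Y_1$, and put

$$z=Z(D)q,\qquad q_{\rm lo}=\vartheta\big(D/(2\eta^2T)\big)q,\qquad q_{\rm hi}=\chi(D)q.$$

*The kernel part.* The kernel with Fourier transform $M/\Phi^\varepsilon$ has risk

$$\frac1{2\pi}\int|1-M|^2|\Phi^f|^2+\frac1{2\pi n}\int|M|^2(w-|\Phi^f|^2).\tag{8}$$

Take $M=\tilde\lambda$. Then $(1-M)^2=a^2-a^21_{|u|\le T'}-(a^2-1)_+$, and $a^2-1\ge n^{3\gamma}$ on the support of $\chi$. The term $n^{-1}\int_{-T'}^{T'}wa$ is negligible by the choice of $T'$. Since $P_n=\kappa^2L+(2\pi n)^{-1}\int w\lambda^2$ and $|\Phi^q|\le|\Phi^f|$, we get

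$$E\|K*\mathbb P-f\|^2\le P_n-\Delta\|q_{\rm lo}\|^2-n^{3\gamma}\|q_{\rm hi}\|^2+\text{negligible}.\tag{9}$$

Write $K*\mathbb P-f=A_0+A$, where $A_0=(n_0/n)K*(\mathbb P_0-q)$, and put $W=W_1+W_2$. We have $E\|A_0\|^2\le\ell n^{-4/3-\gamma}$ and $2|\langle A_0,W\rangle|\le n^{\gamma/2}\|A_0\|^2+n^{-\gamma/2}\|W\|^2$. Up to a negligible term, subtracting $W$ therefore adds to the risk at most the expectation of

$$(1+n^{-\gamma/2})\|W\|^2-2\langle A,W\rangle.\tag{10}$$

Always $\|W\|\le\ell n^{1/3}$ and $\|A\|\le\ell$, so the exceptional event of Lemma 1 below contributes negligibly. We now condition on a pilot block outside this event. Then $\rho^2q^*\le1$ and $\rho^2|z|\le t$. Note that $A$ is independent of the pilot block.

*The size of the corrections.* We have $E\|\rho\hat z\|^2\le\|\rho z\|^2+\ell/(n_1p)$, and $\ell/(nn_1p)$ is negligible. Clearly

$$\|W_1\|^2\le(1-\delta)^2\|\rho\hat z\|^2/n.\tag{11}$$

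Split $W_2=\bar W_2+W_2^\circ$, where $\bar W_2=K*(\hat\beta q_{\rm hi})$. Given $\mathbb P_1$, the term $W_2^\circ$ is centered. Since $\mathrm{Var}\,\hat z(x)\le\ell q^*(x)/n_1$, we have $\sup_xE\hat\beta(x)^2\le\ell t^2$. Hence

$$E\|\bar W_2\|^2\le\ell t^2\|q_{\rm hi}\|^2,\qquad2|E\langle A,\bar W_2\rangle|\le\ell n^{-1/2}t\|q_{\rm hi}\|\le\tfrac12n^{3\gamma}\|q_{\rm hi}\|^2+\ell n^{-4/3-\gamma}.\tag{12}$$

Put $\beta_1=\hat\beta/\rho$. As $q\le\rho^{-2}$,

$$E\|W_2^\circ\|^2\le\frac1{n_2}E\int\Big\|K*\Big(\beta_1\frac{\rho}{\rho(y)}\check\chi(\cdot-y)\Big)\Big\|^2dy.$$

By (7) and (S), replacing $\rho/\rho(y)$ by 1 changes the square root of the integral by at most $C_\delta\eta T^{s+1/2}\|\beta_1\|$. After this replacement, Plancherel's formula and $\chi^2\le\chi$ bound the integral by $(2\pi)^{-1}\int G_1|\Phi^{\beta_1}|^2$. Also, (7), (S) and Young's inequality give

$$\|\beta_1-B(D)(\rho\hat z)\|\le C_\delta\eta T^{-s-1/2}\|\rho\hat z\|.$$

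Since $G_1B^2\le1$, it follows that

$$E\|W_2^\circ\|^2\le(1+C_\delta\eta)E\|\rho\hat z\|^2/n_2.\tag{13}$$

*The gain from the control variate.* Let $\beta=E\hat\beta=B(D)(\rho^2z)$. The product of $\check\chi$ and the kernel of $w\tilde\lambda^2$ is $\check G_1$. Computing the covariance for one observation, we find

$$nE\langle A,W_2^\circ\rangle=\langle\beta,G_1(D)q\rangle-\langle K*q,K*(\beta q_{\rm hi})\rangle\ge\|\rho z\|^2-\ell t\|q_{\rm hi}\|.\tag{14}$$

*The gain from shrinkage.* The bias of $K*\mathbb P$ has no spectrum in $[-T',T']$, so it is orthogonal to $W_1$. Let $k$ have Fourier transform $\sqrt w\,1_{[-T',T']}$. Then

$$\frac{n^{3/2}}{1-\delta}E\langle A,W_1\rangle=\iint(k\check Z)(x-y)\rho(x)q(y)\,dx\,dy-\langle K*q,\Sigma(D)(\rho z)\rangle.$$

The last term is $O(\|\rho z\|)$. By (7), replacing $\rho(x)$ by $\rho(y)$ costs at most $\eta T\|k\|\|x\check Z\|\int\rho q\le C_\delta\eta J\int\rho q$.

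On $[-T,T]$ we have $G_1\ge G-C\delta T^{2s+1}$ and $Z\ge\sqrt{G_1}-(\delta T^{2s+1})^{1/2}$. Hence $\int k\check Z\ge(1-C\sqrt\delta)J$, and

$$E\langle A,W_1\rangle\ge(1-C\sqrt\delta)Jn^{-3/2}\int\rho q-n^{-4/3}\|\rho z\|^2-Cn^{-5/3}.\tag{15}$$

*Conclusion.* Insert (11)–(15) into (10). The terms in $q_{\rm hi}$ are absorbed by (9), up to negligible ones. The coefficient of $\|\rho z\|^2/n$ is at most $(1-\delta)^2+1+C_\delta\eta-2+o(1)\le-\delta$. Thus, up to a negligible term, the saving from $P_n$ is at least

$$\Delta\|q_{\rm lo}\|^2+\frac\delta n\|\rho z\|^2+2(1-C\sqrt\delta)Jn^{-3/2}\int\rho q.$$

Lemma 2 below completes the proof. □

**LEMMA 1.** *With probability at least $1-n^{-10}$,*

$$q^*+t^{-1}z^*\le h\le(1+2\delta)q^*+t^{-1}z^*+2\delta p\quad\text{on }\mathbb R.\tag{16}$$

PROOF. By (1) and the Cauchy–Schwarz inequality,

$$\|q-\vartheta(D/T)q\|_\infty\le\ell n^{-1/2}=o(p).\tag{17}$$

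It therefore suffices to bound $|k*(\mathbb P_0-q)|$ by $b=n^{-\gamma/4}t(q^*+p)$ when $k$ is the kernel of $\vartheta(D/T)$ or of $Z(D)$.

Put $m=q*(1+T|\cdot|)^{-4}$, so that $m\le Cq^*$ and $\int m\le C$. For these kernels and their derivatives, Rosenthal's inequality gives, for each integer $j\geq1$,

$$E|k*(\mathbb P_0-q)|^{2j}\le\ell\{(m/n_0)^j+mn_0^{1-2j}\}\le\ell n^{-j\gamma/2}b^{2j}m/p.$$

Here we used $b^2\ge n^{\gamma/2}(q^*+p)/(\ell n_0)$ and $n_0p\ge1$. On a unit interval, $b$ varies by at most a factor $\ell$, and $\sup|F|^{2j}\le C_j\int(|F|^{2j}+|F'|^{2j})$. Sum over these intervals and apply Markov's inequality with $j$ large. □

**LEMMA 2.** *If (16) holds, then*

$$\Delta\|q_{\rm lo}\|^2+\frac\delta n\int\frac{z^2}h+2Jn^{-3/2}\int\frac q{\sqrt h}\ge(1-C\delta)\Gamma_n.$$

PROOF. We may assume that $\|q_{\rm lo}\|^2\le3p$ and $\int z^2/h\le\ell n^{-1/3}$, since otherwise one term already exceeds $\Gamma_n$. Put $H=z^*/t$.

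For $2\eta^2T\le|u|\le2T$ we have $G_1(u)\ge c_{\delta,\eta}T^{2s+1}$. So $\vartheta(D/T)q-q_{\rm lo}$ is obtained from $z$ by a compactly supported multiplier that is smooth at scale $T$, and it is bounded by $C_{\delta,\eta}z^*$. With (16) and (17), this gives

$$|q-q_{\rm lo}|\le o(1)(H+p),\qquad h\le(1+2\delta)q_{\rm lo}^*+2H+3\delta p.\tag{18}$$

Next,

$$\sup_y|\check\vartheta(x+y)-\check\vartheta(x)|\,(1+|y|/2\eta)^{-2}\le C\eta(1+x^2)^{-1},$$

as one sees by separating $|y|\le\max(1,|x|/2)$ from the other $y$. Rescaling and convolving with $q$ yields $\int(q_{\rm lo}^*-|q_{\rm lo}|)\le C\eta$. In particular $\int q_{\rm lo}^*\le C$.

We now show that $H$ is mostly small. Let $k$ be the kernel of $\vartheta(D/6T)$. Then $z=k*z$, so $z^*\le k^**|z|$, and $\int k^*\le C_\eta$. Put

$$\Omega_0=\{|z|>t\delta p/(2C_\eta)\},\qquad I=t^{-1}\int_{\Omega_0}|z|<\infty.$$

Then $H\le\delta p/2+H_1$, where $H_1\ge0$ and $\int H_1\le C_\eta I$. Also $\delta p|\Omega_0|\le2C_\eta I$. By (18), $\int_{\Omega_0}h=O(1+I)$. The Cauchy–Schwarz inequality gives $t^2I^2\le\ell n^{-1/3}(1+I)$, whence $I\to0$.

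The set $\Omega=\{H_1>\delta p/2\}\cup\{q_{\rm lo}^*-|q_{\rm lo}|>\delta p\}$ thus has measure at most $C\eta/(\delta p)$. By (18),

$$\int_\Omega q\le\|q_{\rm lo}\|\,|\Omega|^{1/2}+o(1)\le\delta.$$

Outside $\Omega$ we have $|q-q_{\rm lo}|=o(p)$ and $h\le(1+2\delta)|q_{\rm lo}|+7\delta p$. Consequently

$$\|q_{\rm lo}\|^2\ge(1+2\delta)^{-1}\int_{\Omega^c}qh-8\delta p.$$

It remains to apply (6) with $x=h$ and to integrate against $q$ over $\Omega^c$. □

## 3. LOWER BOUNDS

We now show that, for $r<1$, no estimator saves more. The auxiliary notation of Section 2 is no longer in force.

**THEOREM 2.** *Assume (2) and $E\varepsilon_1^2<\infty$. If $r<1$, then $P_n-R_n\le(3+o(1))(\kappa J)^{2/3}/n$. If $r\ge1$, then $P_n-R_n\le Cn^{-1/3}P_n$ for large $n$.*

PROOF. After translating the observations, we may assume $E\varepsilon_1=0$. Fix a small $\delta>0$. Take $N=n(\kappa^2/J)^{2/3}$ if $r<1$, and $N=n^{1/3}/T$ otherwise. In both cases $N$ equals $n^{1/3}$ up to logarithms. Put

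$$\Lambda=J\sqrt N\,n^{-3/2},\qquad\mathcal E=T^{2s}/(nN),\qquad d=NT^{1-r}.$$

We shall prove that

$$P_n-R_n\le(1+C\sqrt\delta)(\kappa^2/N+2\Lambda)+C_\delta\big(\mathcal E+\sqrt{\mathcal E\Lambda}\big).\tag{19}$$

If $r<1$, then $\kappa^2/N=\Lambda=(\kappa J)^{2/3}/n$ and $\mathcal E/\Lambda\asymp T^{r-1}\to0$. If $r\ge1$, every term is $O(n^{-1/3}P_n)$. So (19) implies the theorem.

*The central density.* Let $\omega$ be an even density with spectrum in $[-1,1]$ and $\omega(x)\asymp(1+x^2)^{-1}$, for example a Fejér density convolved with a Cauchy density. Put $I=[-N/2,N/2]$, and let $I^+$ be $I$ extended by $\delta N$ at each end. Consider the trapezoid equal to 1 on $I$ and to 0 outside $I^+$. Let $\phi$ be its convolution with $\omega$, normalized so that $\|\phi\|=1$.

Let $I^-$ be $I^+$ shortened by $N^{2/3}$ at each end. Put

$$t(x)=N^{-1}(N+|x|)^{1/20},\qquad F=t\phi1_{\mathbb R\setminus I^-},\qquad f_0=\Big(1-C_0\int F\Big)\phi^2+C_0\,\omega*F.$$

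The function $t\phi$ varies by a bounded factor on unit intervals, so we can fix $C_0$ such that $C_0\,\omega*F\ge F$. Let $q_0$ be the density of $Y_1$ under $f_0$, and put $\rho_0=\phi^2/q_0$.

*The perturbation.* On $[-T,T]$ define

$$S_*=\Big(\frac{nw}{N(G+1)}\Big)^{1/2},\quad S=\min\Big(\frac\lambda a,S_*\Big),\quad\mu=\frac S{1+S},\quad\sigma^2=\frac{(1-\theta)S}n,\quad\text{where }\theta=\frac{1+\delta}{LN}.$$

Extend $S,\mu,\sigma$ by zero. Define $k$ and $m$ by $\Phi^k=\vartheta(\cdot/2T)/\Phi^\varepsilon$ and $\Phi^m=\mu/\Phi^\varepsilon$. The function $\Phi^\varepsilon$ has two bounded derivatives. Since $S=S_*$ on $[-1,1]$, the function $\mu$ is $\ell$-Lipschitz. Therefore

$$|k|+|k'|\le\ell\omega,\qquad\|(1+|x|)m\|\le\ell,\qquad|\Phi^k|+|\Phi^m|\le CT^s.$$

Take a real orthonormal basis $(\varphi_j)$ of $\mathbb L_2$ and independent standard normal variables $\zeta=(\zeta_j)$. The process $\xi=\sum_j\zeta_j\sigma(D)\varphi_j$ is stationary, with variance $\nu^2=(2\pi)^{-1}\int\sigma^2$. Both $\nu$ and $\sup\sigma$ equal $N^{-1}$ up to logarithms. Since $G(v)\ge cT^{2s}|v|$,

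$$N\nu^2T^{2s+1}/n\le C\Lambda.\tag{20}$$

Put $\xi_0=\xi-\langle\xi,\phi\rangle\phi$. Define $\xi_1$ like $\xi$, with $\sigma$ replaced by $\sigma1_{\mathcal J}$, where $\mathcal J=\{1/4\le a\le1/2\}$. The functions $\psi_i=k*(\phi\xi_i)$, $i=0,1$, have integral zero.

Leaving a margin for the fluctuations of $Q(\psi_0)$ would cost too much, so we cancel them with a multiple of $\psi_1$. Let $Q_+$ be the form $Q$ restricted to $|u|>2$, and put

$$\Theta_1=Q_+(\psi_0),\qquad\Theta_2=Q_+(\psi_0,\psi_1),\qquad\Theta_3=Q_+(\psi_1),\qquad\bar\Theta_i=\Theta_i-E\Theta_i.$$

By Lemma 3 below, $E\Theta_2=E\Theta_3\asymp1$. For a small constant $c_0$ and $\sum|\bar\Theta_i|\le c_0$, we may thus set

$$\tau=-\bar\Theta_1\Big/\Big(\Theta_2+\sqrt{\Theta_2^2-\Theta_3\bar\Theta_1}\Big),\qquad\text{so that}\qquad Q_+(\psi_0+\tau\psi_1)=E\Theta_1.$$

Extend $\tau$ to a smooth function of $(\bar\Theta_i)$, with $|\tau|\le1$ and uniformly bounded first and second derivatives. Our hypotheses are

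$$f_\zeta=f_0+\chi\cdot(\psi_0+\tau\psi_1),\qquad\chi=\min\{1,(2-2\mathcal N)_+\},\qquad\mathcal N=2\sup_x\frac{|\psi_0|+|\psi_1|}{t\phi}+\frac{\sum|\bar\Theta_i|}{c_0}.$$

They belong to $\mathcal A_{\alpha,r}(L)$ by Lemma 3. The corresponding density of $Y_1$ is $q_\zeta=q_0+\phi\tilde\xi$, where $\tilde\xi=\chi\cdot(\xi_0+\tau\xi_1)$ is odd in $\zeta$. Put $\rho=\phi^2/q_\zeta$.

*The van Trees inequality.* Take an even smooth $\varpi$ with $1_{|u|\le1-2\delta}\le\varpi\le1_{|u|\le1-\delta}$. Define functions of $(x,y)$ by

$$U_*=k(x-y)\phi(y),\quad U_0=\frac{\phi(x)m(x-y)}n,\quad Z=\frac{1_I(x)m(x-y)\xi(y)}n,\quad U_1=\varpi(D_y/T)Z.$$

The term $U_1$ is the counterpart of the control variate. By (20), $nE\|U_1\|^2\le nE\|Z\|^2\le C\Lambda$.

Put $g_j^i(x)=\langle\sigma(D)^{-1}U_i(x,\cdot),\varphi_j\rangle$ for $i=0,1$, with the inverse taken on $(-T,T)$, and let $g_j=g_j^0+g_j^1$. Write $\partial_j=\partial/\partial\zeta_j$ and

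$$\mathcal S=\sum_{j\le M}\Big\{g_j\Big(\sum_{i=1}^n\partial_j\log q_\zeta(Y_i)-\zeta_j\Big)+\partial_jg_j\Big\}.$$

Let $\hat f$ be any estimator. After projection onto a ball we may assume $\|\hat f\|^2\le L$. The model is locally Lipschitz in each $\zeta_j$, the ratio $q_\zeta/q_0$ lies in $[1/2,3/2]$, and $\sup|\partial_jf_\zeta|/f_0$ has all moments. Integration by parts in $\zeta_j$ therefore gives

$$E\langle\hat f-f_\zeta,\mathcal S\rangle=E\sum_{j\le M}\langle g_j,\partial_jf_\zeta\rangle.$$

We use $\|\hat f-f_\zeta\|^2\ge2\langle\hat f-f_\zeta,\mathcal S\rangle-\|\mathcal S\|^2$. The likelihood part of $\mathcal S$ is centered given $\zeta$. The rest consists of a linear form and a centered quadratic form in $\zeta$, which are orthogonal. Letting $M\to\infty$, we obtain

$$R_n\ge E\mathcal F(U)-\sum_j\|g_j^0\|^2-2E\sum_j\|g_j^1\|^2,\tag{21}$$

where

$$U(x,y)=\sum_jg_j(x)\,\partial_j\tilde\xi(y),\qquad\mathcal F(U)=2\langle U,U_*\rangle-n\iint U^2\rho(y)\,dx\,dy.$$

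The limit is justified by dominated convergence, since $\sum\|g_j\|^2$ and $\sum\int(\partial_j\tilde\xi)^2\rho_0$ have all moments.

The first sum in (21) equals $\{2\pi n(1-\theta)\}^{-1}\int w\mu(1-\mu)$. The second is negligible, because $S\ge n^c$ on $|u|\le(1-\delta)T$ for some $c>0$.

On the event $\mathcal N<1/2$ we have $U=U_0+U_1+V$, where

$$V=\tau U_2+b_1(x)\xi_1(y)-b_2(x)\phi(y),$$

$$U_2=1_{\mathcal J}(D_y)U_0,\qquad b_1=\sum_jg_j\partial_j\tau,\qquad b_2=\int(U_0+U_1)(\cdot,y)\phi(y)dy.$$

The complement of this event has probability smaller than any power of $n$. The second moments of $\mathcal F(U)$ and $\mathcal F(U_0+U_1+V)$ grow at most polynomially, so we may substitute the latter for the former in (21). Lemmas 4 and 5 below then give

$$R_n\ge\frac1{2\pi n}\int w\mu-\frac{\theta}{2\pi n(1-\theta)}\int w\mu(1-\mu)-nE\|Z-U_1\|^2-C\sqrt\delta\Lambda-C_\delta\big(\mathcal E+\sqrt{\mathcal E\Lambda}\big).\tag{22}$$

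*Evaluation.* Uniformly on $[-T,T]$, we have $S_*=n^{1/3+o(1)}$ and $1/a(u)=n^{(1-(|u|/T)^r)/2+o(1)}$. These exponents cross at $|u|=T_1$. Thus $\lambda-\mu=((1+S_*)^{-1}-a)_+$ vanishes for $|u|\ge(1+\delta)T_1$, and

$$P_n-\frac1{2\pi n}\int w\mu\le\frac1{2\pi n}\int_{|u|\le(1+\delta)T_1}\frac w{S_*}\le(1+C\delta)\Lambda.$$

It follows that the second term of (22) is at most $\theta(\kappa^2L+C\Lambda)/(1-\theta)\le(1+2\delta)\kappa^2/N$. Finally, Plancherel's formula gives

$$nE\|Z-U_1\|^2=\frac N{4\pi^2n}\iint\sigma^2(v)(w\mu^2)(u)\Big(1-\varpi\Big(\frac{u+v}T\Big)\Big)^2du\,dv\le\frac N{2\pi n^2}\int_{-T}^TS\,(G+C\delta T^{2s+1}).$$

Here $S\le S_*$, and $S=o(S_*)$ uniformly beyond $(1+\delta)T_1$. With (20), the last expression is at most $(1+C\delta)\Lambda$. This proves (19). □

**LEMMA 3.**

1. *We have $\phi^2\le1/N$, $\|\phi'\|^2+\int_{\mathbb R\setminus I^+}\phi^2\le\ell N^{-2}$, $f_0\ge t\phi$ and $Q(f_0)\le(1+o(1))/N$.*
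2. *We have $q_0\le2/N$, $\rho_0\le C$, $\int\rho_0\le CN$ and $\int\phi^2|\rho_0-1|=O(N^{-11/10})$. Also $\rho_0\to1$ uniformly on $I$.*
3. *We have $E\Theta_1\le L-(1+\delta/2)/N$ and $E\Theta_2=E\Theta_3\asymp1$. The variables $\bar\Theta_i$, $|\nabla\Theta_i|$, $\tau$ and $|\nabla\tau|$ are $O(d^{-1/2})$ in every moment norm, and $E\tau=O(1/d)$.*
4. *For every $j$, $P(\mathcal N\ge1/2)=O(n^{-j})$. Almost surely $|f_\zeta-f_0|\le f_0/2$ and $f_\zeta\in\mathcal A_{\alpha,r}(L)$.*

PROOF. 1. Convolution with $\omega$ changes the trapezoid by at most $\ell/N$ uniformly and by at most $\ell$ in $\mathbb L_1$. Its squared norm is therefore $N(1+2\delta/3+o(1))$. This gives the stated bounds on $\phi$. We also have

$$\|(\phi^2)'\|_\infty+\|(\phi^2)''\|_1\le\ell N^{-2},\qquad|\Phi^\phi(v)|\le C_\delta\sqrt N(1+N|v|)^{-2}1_{|v|\le1}.\tag{23}$$

On $I^-$ we have $\phi\ge N^{-5/6}/2\ge2t$. Outside $I^-$ we have $\phi\le\ell N^{-5/6}$. Moreover $\int_{\mathbb R\setminus I^+}\phi\le\ell N^{-1/2}$, and $\phi\le C\sqrt Nx^{-2}$ for $|x|\ge2N$. Hence $\int F=O(N^{-11/10})$ and $\|F\|_\infty=O(N^{-3/2})$, so that $f_0\ge t\phi$ and

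$$\|f_0-\phi^2\|_1=O(N^{-11/10}),\qquad\|f_0-\phi^2\|_\infty=O(N^{-3/2}).\tag{24}$$

Both $f_0$ and $\phi^2$ have spectrum in $[-2,2]$. The bound on $Q(f_0)$ follows from (24), $\int\phi^4\le1/N$, $\|(\phi^2)'\|^2\le\ell N^{-3}$ and $e(0)=1$.

2. The noise is centered with finite variance, so by (23) the bounds (24) also hold for $q_0-\phi^2$. Since $\phi(x+y)\le C(1+y^2)\phi(x)$, we have $q_0\ge c\max(\phi^2,t\phi)$, with $c$ independent of $\delta$. Thus $\rho_0\le C\min(1,N\phi)$, and all the claims follow.

3. We have $E|\Phi^{\phi\xi}|^2=\sigma^2*(|\Phi^\phi|^2/2\pi)$. The second factor is an even probability density on $[-1,1]$ with variance at most $\ell N^{-2}$. For $3\le|u|\le T$ and $|v|\le1$, we have $|(we^2)''(u+v)|\le n^{o(1)}(we^2)(u)$. The frequencies $|u|\le3$ contribute at most $\ell N^{-2}$, and $Q_+$ does not see the difference between $\xi_0$ and $\xi$. By Taylor's formula,

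$$E\Theta_1\le\frac1{2\pi}\int\sigma^2we^2+n^{o(1)}N^{-2}\le(1-\theta)L+o(1/N).$$

In the same way, $E\Theta_3\asymp T^{2s+1-r}/(n\kappa^2)\asymp1$. Independence of $\xi-\xi_1$ and $\xi_1$ gives $E\Theta_2=E\Theta_3$.

Consider the operator $g\mapsto(e1_{|u|>2})(D)\,k*(\phi\,\sigma(D)g)$. Its squared Hilbert–Schmidt norm is $E\Theta_1\le L$. By Minkowski's inequality, its operator norm is at most

$$CT^s\int|\Phi^\phi(v)|\sup_ue(u+v)\sigma(u)\,dv\le C_\delta T^s(Nn\kappa^2)^{-1/2}\le C_\delta d^{-1/2}.$$

Here we used (23) and $(e\sigma)^2\le1/(n\kappa^2)$. We also used that, for $|u|\le T$, the ratio $e(u+v)/e(u)$ is at most 2 when $|v|\le N^{-1/2}$ and at most $n^{o(1)}$ when $|v|\le1$.

Thus each $\Theta_i$ is a Gaussian quadratic form whose matrix has Hilbert–Schmidt norm $O(d^{-1/2})$. This gives the moment bounds. As $\tau$ vanishes at $\bar\Theta=0$, a second order expansion gives $E\tau=O(1/d)$.

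4. Since $\omega*\phi\le C\phi$, the Gaussian variables $\psi_i(x)$ and $\psi_i'(x)$ have standard deviation at most $\ell\phi(x)/N=\ell\,t(x)\phi(x)(N+|x|)^{-1/20}$. In particular, the supremum in $\mathcal N$ is Lipschitz along square summable shifts of $\zeta$, with a bounded constant. High moments on unit intervals, as in Lemma 1, together with part 3, give the probability bound.

If $\chi>0$, then $|f_\zeta-f_0|\le t\phi/2\le f_0/2$, so $f_\zeta$ is a density. Also $Q_+(f_\zeta)=\chi^2E\Theta_1$. Since $\|t\phi\|=o(N^{-1/2})$, the frequencies $|u|\le2$ contribute at most $(1+o(1))/N$ to $Q(f_\zeta)$. Hence $Q(f_\zeta)\le L$. □

**LEMMA 4.** *We have $nE\|(\rho-1)U_0\|^2\le C\Lambda$ and*

$$E\mathcal F(U_0+U_1)\ge\frac1{2\pi n}\int w(2\mu-\mu^2)-nE\|Z-U_1\|^2-C\sqrt\delta\Lambda.$$

PROOF. We have $EU_1=0$ and $0\le1-\phi*\phi(x)\le x^2\|\phi'\|^2/2$. Therefore

$$E\langle U_0+U_1,U_*\rangle=\frac1n\int mk\,(\phi*\phi)=\frac1{2\pi n}\int w\mu+\text{negligible}.\tag{25}$$

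Write $\rho=\rho_0/(1+\varsigma)$, where $\varsigma=\rho_0\tilde\xi/\phi$ is centered and $|\varsigma|\le1/2$. In every moment norm, $\tilde\xi-\xi=o(\nu)$ uniformly on $\mathbb R$, and $\varsigma=o(1)$ uniformly on $I$. Now

$$\phi(\rho-\rho_0)=-\frac{\rho_0^2\tilde\xi}{1+\varsigma},\qquad\phi^2(E\rho-\rho_0)=\rho_0^3\,E\frac{\tilde\xi^2}{1+\varsigma}.$$

On $I$, these equal $-\xi+o(\nu)$ and $(1+o(1))\nu^2$. Outside $I$, both the mean square of the first and the value of the second are at most $C\min(\nu^2,\phi^2)$. By Lemma 3,

$$\int E\big(\phi(\rho-\rho_0)+1_I\xi\big)^2\le C\delta N\nu^2,\qquad\int\phi^2(E\rho-1)_+\le(1+C\delta)N\nu^2.\tag{26}$$

Define $U_0'$ and $Z'$ by replacing $\phi(x)$ with $\phi(y)$ in $U_0$, and $1_I(x)$ with $1_I(y)$ in $Z$. Then

$$n\|U_0-U_0'\|^2+nE\|Z-Z'\|^2\le\ell/(nN^2).$$

So the first bound in (26), with (20), gives $nE\|(\rho-\rho_0)U_0+Z\|^2\le C\delta\Lambda$. Together with part 2 of Lemma 3, this proves the first assertion. As $EU_1=0$, it also gives

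$$nE\langle\rho U_0,U_1\rangle\le-nE\langle Z,U_1\rangle+C\sqrt\delta\Lambda.$$

Next, $U_0^2\le(1+N^{-1/2})U_0'^2+(1+N^{1/2})(U_0-U_0')^2$. Integrating this against $(E\rho-1)_+$ and using the second bound in (26), we get

$$nE\iint U_0^2\rho\le\frac1{2\pi n}\int w\mu^2+nE\|Z\|^2+C\delta\Lambda.$$

Finally, $U_1(x,y)$ is centered Gaussian, with standard deviation at most $n^{-1}\nu1_I(x)\bar m(x-y)$. Here $\bar m$ is the convolution of $|m|$ with the absolute value of the kernel of $\varpi(D/T)$. Since $\int|x|\bar m^2\le\ell$, the region $y\notin I$ contributes negligibly to $nE\iint U_1^2\rho$. On $I$ we have $\rho\to1$ uniformly in mean square. Hence

$$nE\iint U_1^2\rho\le nE\|U_1\|^2+o(\Lambda).$$

Combine the last three displays with (25). □

**LEMMA 5.** $E\mathcal F(U_0+U_1+V)\ge E\mathcal F(U_0+U_1)-C_\delta(\mathcal E+\sqrt{\mathcal E\Lambda})$.

PROOF. Let $\|\cdot\|_0$ be the $\mathbb L_2$ norm with weight $\rho_0(y)$, and recall that $\rho\le2\rho_0\le C$. We first check that each of the three terms $V'$ of $V$ satisfies $nE\|V'\|_0^2\le C_\delta\mathcal E$.

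For the first term, $n\|U_2\|^2\le CT^{2s+1-r}/n=Cd\mathcal E$ and $E\tau^2=O(1/d)$.

For the second, the map $(c_j)\mapsto\sum c_jg_j^0$ has squared norm at most $\sup\phi^2\cdot\sup w\mu^2/(n\sigma)^2\le C\mathcal E$. The variable $\sum\|g_j^1\|^2$ is negligible in every moment norm. Thus $\|b_1\|^2=O(\mathcal E/d)$ and $\|\xi_1\|_0^2=O(d/n)$ in every moment norm.

For the third, $nb_2=\phi\,(m*\phi)+1_I\,m*(\phi\xi)$. So $nE\|b_2\|^2\le CT^{2s}(N^{-1}+\nu^2)/n\le C\mathcal E$, while $\|\phi\|_0\le C$.

These bounds control $nE\iint V^2\rho$ and, by the Cauchy–Schwarz inequality, $nE\langle V,\rho U_1\rangle$. It remains to bound $E\langle V,U_*-n\rho U_0\rangle$.

For a product $V'=b(x)g(y)$, the inequalities $\phi^2\le1/N$ and $\phi^2\le2\rho_0/N$ give

$$|\langle V',U_*\rangle|+n|\langle V',\rho U_0\rangle|=|\langle b,k*(\phi g)\rangle|+|\langle\phi b,m*(\rho g)\rangle|\le C\sqrt{n\mathcal E}\,\|V'\|_0.$$

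This settles the last two terms of $V$. For the first term, use $1-\phi*\phi(x)\le\ell|x|/N$ as in (25) to get

$$\langle U_2,U_*-nU_0\rangle=\frac1{2\pi n}\int_{\mathcal J}w\mu(1-\mu)+O\Big(\frac\ell{nN}\Big)=O(d\mathcal E).$$

This deterministic quantity is multiplied by $E\tau=O(1/d)$. Lastly, $nE|\tau\langle U_2,(\rho-1)U_0\rangle|\le C_\delta\sqrt{\mathcal E\Lambda}$ by Lemma 4. □

Theorems 1 and 2, with (3), prove (4) and (5). We now check that kernel estimators cannot obtain this gain.

**THEOREM 3.** *Assume (2) and $E\varepsilon_1^2<\infty$. For every $r>0$ and large $n$, $P_n-n^{-3/2}(\log n)^C\le R_n^{\rm ker}\le P_n$.*

PROOF. The upper bound is (8) with $M=\lambda$. For the lower bound we construct a single density that is hard for every kernel.

Put $H=w\lambda/(na)$, so that $(2\pi)^{-1}\int He^2=L$. With large constants $A$ and $A'$, let

$$h=n^{-1/2}(\log n)^A,\qquad b_j^2=(1-A'h)\min_{|u-jh|\le h}H(u).$$

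Let $\Phi^\psi(u)=\cos(\pi u/2)1_{|u|\le1}$, so that $|\psi|\le C\omega$. Consider

$$f(x)=h\omega(hx)+2h\psi(hx)\,\mathrm{Re}\sum_{j\ge2}\pm\,i^jb_j\exp(ijhx).$$

By Salem & Zygmund (1954), the signs in a trigonometric polynomial of degree $M\geq2$ can be chosen so that its supremum is at most $C(\log M\sum b_j^2)^{1/2}$. Here $\sum b_j^2\le CT^{2s+1}/(n\kappa h)$. For $A$ large this supremum tends to zero, so $f$ is a density.

Adjacent terms differ in phase by a right angle. Hence, for $j\ge2$, $|\Phi^f|^2$ is a convex combination of $b_j^2$ and $b_{j+1}^2$ on $[jh,(j+1)h]$. It follows that $|\Phi^f|^2\le(1-A'h)H$ for $|u|\ge h$, and $Q(f)\le Ch+(1-A'h)L\le L$.

Since $\log w$ is $\ell$-Lipschitz on $[-2T,2T]$, we also have, for $|u|\ge2h$,

$$|\Phi^f(u)|^2\ge(1-\ell h)\frac{w(u)}n\,\frac{\lambda(|u|+2h)}{a(|u|+2h)},\qquad w(u)-|\Phi^f(u)|^2\ge(1-\ell h)w(u).$$

Minimize (8) at each frequency, using $\min_M(|1-M|^2x+|M|^2y)=xy/(x+y)$. Every kernel estimator has risk at $f$ at least

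$$\frac{1-\ell h}{2\pi n}\int_{|u|\ge2h}w(u)\lambda(|u|+2h)\,du\ge P_n-\ell n^{-3/2}.\qquad\square$$

**COROLLARY 1.** *Assume (2), $E\varepsilon_1^2<\infty$ and $|\Phi^\varepsilon(u)|\sim|u|^{-s}$ as $|u|\to\infty$. If $0<r<1$, then*

$$R_n^{\rm ker}-R_n\sim3\Big(\frac{I_{r,s}^2}{4\pi^4(2s+1)\alpha rL}\Big)^{1/3}\Big(\frac{\log n}{2\alpha}\Big)^{(6s+4-r)/(3r)}n^{-4/3},$$

*where $I_{r,s}=\int_0^{3^{-1/r}}x^s\sqrt{1-(1-x)^{2s+1}}\,dx$.*

PROOF. Definition 2 gives $\kappa^2\sim T^{2s+1-r}/(2\pi\alpha rLn)$ and $J^2\sim T^{4s+3}I_{r,s}^2/(2\pi^3(2s+1))$. Apply (4) and Theorem 3. □

REMARK 1. For analytic densities observed directly ($r=1$, $w=1$), Definition 2 gives $1/\kappa=1+\sqrt{2\pi\alpha Ln}$ and $P_n=(\log(1/\kappa)-1+\kappa)/(\pi\alpha n)$. By (5),

$$\frac{\log(2\pi\alpha Ln)-2}{2\pi\alpha n}-R_n\asymp\frac{\log n}{n^{4/3}}.$$

The leading term $\log n/(2\pi\alpha n)$ is that of Schipper (1996).
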